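# On the Failure of Point Convergence for Accelerated Bregman Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterates of Nesterov's accelerated gradient method were recently shown to converge. We show that this property can be lost when the Euclidean distance is replaced by the relative entropy. For each standard choice of weights, there is a convex function with Lipschitz gradient on a finite-dimensional simplex on which the one-projection accelerated method, started at the uniform distribution, has more than one cluster point. This holds for both the 1-memory and the ∞-memory method. Among strongly convex $C^3$ kernels $\sum_i\omega(x_i)$ on a cube of high dimension, only the quadratic ones make the 1-memory method converge for every objective with these weights. The same construction shows that the ∞-memory method can fail on a constrained problem even with the Euclidean distance. It also gives a function on $\mathbb R^{601}$ on which the error of Nesterov's 1983 method is not $o(1/k^2)$. In the other direction, a regular, nonsummable slack in the weights restores both convergence and the $o(1/k^2)$ rate for the 1-memory method.

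**Key words.** Accelerated gradient method, Bregman function, entropy, dual averaging, convergence of iterates, convex interpolation, counterexample.

## 1 Introduction

Let $\mathcal E$ be a finite-dimensional real space with norm $\|\cdot\|$. We study the problem

$$\min_x\ f^P(x):=f(x)+P(x).\tag{1}$$

Here $P$ is proper, lower semicontinuous and convex, with closed domain. The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathrm{dom}P$, from $\|\cdot\|$ to the dual norm. We assume that the minimum value $f_*$ is attained.

The geometry is set by a convex kernel $h$, whose Bregman distance satisfies

$$D(x,z):=h(x)-h(z)-\langle\nabla h(z),x-z\rangle\ \ge\ \tfrac12\|x-z\|^2\quad\text{on }\mathrm{dom}P.$$

We allow two settings. In the first, $h$ is differentiable on an open set containing $\mathrm{dom}P$. In the second, the *entropy setting*, $P$ is the indicator of the unit simplex, $h(x)=\sum_i x_i\ln x_i$, the norm is the 1-norm, and the starting point is positive.

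Tseng [17] gave a common analysis of the accelerated methods of Nesterov [14, 15], Auslender and Teboulle [4], and others. These methods mix the current iterate with a proximal point, using weights $\theta_k$. We consider weights that satisfy

$$\theta_0=1,\qquad 0<\theta_k<1,\qquad \sigma_k:=1-\frac{(1-\theta_k)\theta_{k-1}^2}{\theta_k^2}\ \ge\ 0\qquad(k\ge1).\tag{2}$$

The last inequality is [17, (15)], and we call $\sigma_k$ the *slack*. The two standard choices are

$$\theta_k=\frac2{k+2}\quad\Big(\text{so that }\sigma_k=\frac1{(k+1)^2}\Big),\qquad\text{or}\qquad\sigma_k\equiv0.\tag{3}$$

Both give $f^P(x_k)-f_*=O(1/k^2)$, whatever the kernel, and whether the method keeps one past gradient or all of them. We ask whether convergence of the points $x_k$ is equally insensitive to these choices.

In Euclidean space much is known. Chambolle and Dossal [9] proved convergence of the iterates for weights of the form $a/(k+a)$ with $a>2$. Attouch and Peypouquet [3] obtained the rate $o(1/k^2)$ in that case; see [2] for more general weights. For the standard weights, convergence was proved in 2025 by Jang and Ryu [13] and by Boţ, Fadili and Nguyen [8]. See [11] for a related proximal scheme, and [12] for the failure of strong convergence in infinite dimension. These proofs use the fact that $D(x,z)-D(x',z)$ is affine in $z$, which is special to quadratic kernels.

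Without acceleration, Bregman gradient methods converge under a mild condition on $D$ that the entropy satisfies [6]; see also [10]. Bolte and Pauwels [7] showed that they can fail with a kernel built for the purpose, through its behavior at the boundary. To our knowledge, convergence with the weights (3), a standard non-Euclidean kernel and a general objective has not been decided. Nor are we aware of a finite-dimensional example in which Nesterov's method misses the rate $o(1/k^2)$.

We settle both questions. Suppose that $\sum_k\sigma_k<\infty$, as in (3). We prove the following.

- In the entropy setting, the iterates of the 1-memory method can fail to converge, although they stay away from the boundary. The same holds for the ∞-memory method with its standard weights (Corollary 1).
- For $C^3$ kernels $\sum_i\omega(x_i)$ on a cube of dimension at least 1202, the 1-memory method converges for every objective if and only if $\omega$ is quadratic (Corollary 2).
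- With its standard weights, the ∞-memory method can fail on a compact convex set with the Euclidean distance, where the 1-memory method converges (Corollary 3).
- Nesterov's method can satisfy $\limsup_k k^2(f(x_k)-f_*)>0$ on a single function of 601 variables (Corollary 4).

Conversely, a nonsummable slack that satisfies a regularity condition gives convergence and the rate $o(1/k^2)$ for the 1-memory method (Proposition 1). For regular weights, $\sum_k\sigma_k=\infty$ is therefore the exact criterion in the entropy setting (Corollary 5).

All the counterexamples come from one trajectory whose oscillation never dies out (Proposition 2). Its starting point is a known fact: for the absolute value function, the continuous-time model of Nesterov's method decays at exactly the rate $1/t^2$ [1]. A smooth function must flatten near its minimum, and this drains the energy of an oscillation that stays in one direction. We avoid the loss by repeatedly passing the whole energy to another coordinate, along which the slope is smaller. As in [7], we first construct the trajectory and then fit a convex function to it.

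## 2 The methods and their basic properties

Let $\ell_f(x;y):=f(y)+\langle\nabla f(y),x-y\rangle+P(x)$. The two methods below are Algorithms 1 and 3 of [17], with one projection per iteration and no cutting planes.

**Algorithm A** (1-memory). *Take weights satisfying (2) and $x_0=z_0\in\mathrm{dom}P$. For $k=0,1,\dots$, compute*

$$\begin{aligned}y_k&=(1-\theta_k)x_k+\theta_kz_k,\\ z_{k+1}&=\arg\min_x\{\ell_f(x;y_k)+\theta_kLD(x,z_k)\},\\ x_{k+1}&=(1-\theta_k)x_k+\theta_kz_{k+1}.\end{aligned}$$

**Algorithm B** (∞-memory). *Take $a_k>0$, $\theta_k=a_k/(a_0+\dots+a_k)$, and $x_0=z_0=\arg\min_{\mathrm{dom}P}h$. Compute $y_k$ and $x_{k+1}$ as above, with*

$$z_{k+1}=\arg\min_x\Big\{\sum_{l=0}^ka_l\,\ell_f(x;y_l)+Lh(x)\Big\}.$$

The standard weights for Algorithm B are $a_k=(k+1)/2$, and $a_k=1/\theta_k$ with $\sigma_k\equiv0$; see [17, (33), (34)].

We use two known results. The first is [17, (24)], with [17, Section 7] covering the entropy. The second is proved in [16] for finite families and in [5] for arbitrary ones.

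**Property 1** *For Algorithm A and every $x\in\mathrm{dom}P$,*

$$\frac{f^P(x_{k+1})-f^P(x)}{\theta_k^2}+LD(x,z_{k+1})\le\frac{1-\theta_k}{\theta_k^2}\big(f^P(x_k)-f^P(x)\big)+LD(x,z_k).$$

**Property 2** *Let $\eta_k,g_k$ be vectors in a Euclidean space with norm $|\cdot|$, let $F_k\in\mathbb R$, and let $\epsilon>0$. Suppose that*

$$F_l-F_k-\langle g_k,\eta_l-\eta_k\rangle\ge\frac1{2\epsilon}|g_l-g_k|^2\qquad\text{for all }k,l.$$

*Then there is a convex function $F$ on the whole space, with $\epsilon$-Lipschitz gradient, such that $F(\eta_k)=F_k$ and $\nabla F(\eta_k)=g_k$ for all $k$.*

We also need to describe the weights when the slack is summable.

**Lemma 1** *Assume (2) and $\sum_k\sigma_k<\infty$. Let $A_0=0$, $A_1=1$ and $A_{k+1}=A_k/(1-\theta_k)$ for $k\ge1$. Put $a_k=A_{k+1}-A_k$ and $\gamma_k=1/(\theta_ka_k)$. Then*

$$\theta_k=\frac{a_k}{A_{k+1}},\qquad 0<\lim_k\frac{a_k}k<\infty,\qquad 1\ge\gamma_0\ge\gamma_1\ge\cdots,\qquad\gamma:=\lim_k\gamma_k>0.\tag{4}$$

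**Proof.** The first identity is immediate. It gives $\gamma_0=1$ and $\gamma_k=(1-\sigma_k)\gamma_{k-1}$, so $\gamma>0$. Since $a_k^2=A_{k+1}/\gamma_k\ge1$, we have $A_k\to\infty$ and $\theta_k\to0$. Hence $\sqrt{A_{k+1}}-\sqrt{A_k}\to1/(2\sqrt\gamma)$, and $a_k/k\to1/(2\gamma)$. ■

The standard weights of Algorithm B also satisfy (4), with $A_k=\sum_{l<k}a_l$ and $\gamma_k\equiv1$.

## 3 Sufficient conditions for convergence

We begin with the positive results, which will show that the counterexamples are sharp. Part (a) below is a Bregman counterpart of [2, 3, 9]. Part (b) is the argument of [8, 13], included for completeness.

**Proposition 1** *Let $\{(x_k,z_k)\}$ be generated by Algorithm A with $\theta_k=O(1/k)$.*

(a) *Suppose that $\sigma_k\ge\lambda_k/k$ for all large $k$, where $\lambda_k\ge0$ is nonincreasing and $\sum_k\lambda_k/k=\infty$. Then $x_k$ and $z_k$ converge to the same minimum point, and $f^P(x_k)-f_*=o(1/k^2)$.*

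(b) *If $D$ is a multiple of the squared Euclidean distance, then $x_k$ converges to a minimum point, with no further condition on $\sigma_k$.*

**Proof.** For $k\ge1$, let $V_k=(f^P(x_k)-f_*)/(L\theta_{k-1}^2)$. For any minimum point $\bar x$, Property 1 gives

$$V_{k+1}+D(\bar x,z_{k+1})\le(1-\sigma_k)V_k+D(\bar x,z_k).\tag{5}$$

Thus $V_k$, $z_k$ and $x_k$ are bounded, $\sum_k\sigma_kV_k<\infty$, and every cluster point of $\{x_k\}$ is a minimum point. By (2), $1/\theta_k\le1/\theta_{k-1}+1$. So $\theta_k$ is of exact order $1/k$, and $\sum_k\theta_k=\infty$.

(a) Let $D_k=D(x_k,z_k)$ and $H_k=V_k+D_k$. Convexity of $D(\cdot,z_{k+1})$ gives $D_{k+1}\le(1-\theta_k)D(x_k,z_{k+1})$. Property 1 with $x=x_k$, together with (2), then gives

$$V_{k+1}+\frac{D_{k+1}}{1-\theta_k}\le D_k+\frac{V_k}{1-\theta_k},\qquad\text{that is,}\qquad H_{k+1}+\frac{\theta_k}{1-\theta_k}D_{k+1}\le H_k+\frac{\theta_k}{1-\theta_k}V_k.$$

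Multiply by $\lambda_k$ and sum over $k$. Since $\lambda_k$ is nonincreasing and $\sum_k\lambda_kV_k/k<\infty$, we get $\sum_k\lambda_kD_{k+1}/k<\infty$. Hence $\sum_k\lambda_kH_k/k<\infty$.

It follows that, along a subsequence, $H_k\to0$ and $x_k$ tends to a minimum point $\bar x$. Along this subsequence $z_k\to\bar x$, which in both of our settings implies $D(\bar x,z_k)\to0$. By (5), $V_k+D(\bar x,z_k)\to0$ along the whole sequence. So $z_k\to\bar x$, and the averages $x_k$ have the same limit.

(b) Let $\bar x,\bar x'$ be cluster points of $\{x_k\}$. By (5), $D(\bar x,z_k)-D(\bar x',z_k)$ converges, so $\langle\bar x-\bar x',z_k\rangle$ converges. Then so does its average $\langle\bar x-\bar x',x_k\rangle$, and this forces $\bar x=\bar x'$. ■

**Note 1:** For $\theta_k=a/(k+a)$ we have $k\sigma_k\to a-2$, so part (a) applies when $a>2$. It also applies when $\theta_k$ is defined by $\sigma_k=1/((k+2)\ln(k+2))$. In that case $1/\theta_k-1/\theta_{k-1}\to1/2$, so the usual worst-case bound keeps its leading constant.

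## 4 An undamped trajectory

In this section $n=600$. The coordinates of $\mathbb R^{n+1}$ are numbered $0,\dots,n$ and written as superscripts. The unit vectors are $e_0,\dots,e_n$, and $|\cdot|$ is the Euclidean norm.

We are given weights $a_k>0$ and $\gamma_k$ satisfying (4), with $A_k=\sum_{l<k}a_l$. Thus $A_k$ is of order $k^2$, and $k\theta_k\to2$. We are also given a function $K$ such that

$$K\text{ is }C^2\text{ near }0\text{ and even in each coordinate},\qquad K(0)=0,\qquad\nabla^2K(0)\succ0.\tag{6}$$

The function $K$ plays the role of the conjugate of the kernel. In Section 5, each algorithm will reduce to the recursion

$$\begin{aligned}\eta_k&=(1-\theta_k)\xi_k+\theta_k\nabla K(p_k),\\ p_{k+1}&=p_k-\gamma_ka_kg_k,\\ \xi_{k+1}&=(1-\theta_k)\xi_k+\theta_k\nabla K(p_{k+1}),\end{aligned}\tag{7}$$

with $\xi_0=\nabla K(p_0)$. For a function $u$ of $p$, write $\mathrm{av}_t[u]=A_t^{-1}\sum_{k<t}a_k\,u(p_{k+1})$.

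**Proposition 2** *Assume (4) and (6), and let $\epsilon>0$. Let $r>0$ be sufficiently small and, given $r$, let $r_0>0$ be sufficiently small. Then there is a convex $F:\mathbb R^{n+1}\to\mathbb R$, with $\epsilon$-Lipschitz gradient and $\min F=F(0)=0$, such that (7) with $g_k=\nabla F(\eta_k)$ and $p_0=r_0e_0+re_1$ has the following properties.*

(a) *$\xi_k\to0$, and $|p_k|\le C_Kr$ for all $k$, where $C_K$ depends only on $K$.*

(b) *$\limsup_kk^2F(\xi_k)>0$.*

(c) *For each $i\in\{1,\dots,n\}$ there are indices $t\to\infty$ along which $\mathrm{av}_t[(p^i)^2]$ is bounded away from zero, while $\mathrm{av}_t[(p^l)^2]\to0$ for every $l\ne i$.*

The proof occupies the rest of this section. Put $w_k=A_k\xi_k$, so that

$$w_{k+1}=w_k+a_k\nabla K(p_{k+1}),\qquad A_{k+1}\eta_k=w_k+a_k\nabla K(p_k).\tag{8}$$

One may think of a particle with position $w_k$ and momentum $p_k$ at time $A_k$. The trajectory is built in stages. In each stage, one coordinate bounces on a stiff floor under constant gravity. The stage ends when the particle hits an oblique wall, which stops this coordinate and launches the next one. Coordinate 0 decreases slowly and serves as a clock. It keeps the wall out of reach until the last bounce, and it lets us join the stages into one convex function.

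### 4.1 Parameters and energy

By evenness, $\nabla^2K(0)$ is diagonal. A diagonal scaling of $p$, with the dual scaling of $\xi$ and $\eta$, preserves (7) and changes Lipschitz constants by a bounded factor. So we may assume $\nabla^2K(0)=I$.

Take $r\le1/3$ so small that $\|\nabla^2K(p)-I\|\le10^{-3}$ for $|p|\le3r$. Since $\partial_lK$ vanishes where $p^l=0$, on this ball

$$\partial_lK(p)\in[0.999,\,1.001]\,p^l,\qquad 0.499|p|^2\le K(p)\le0.501|p|^2.\tag{9}$$

Take $r_0\le\gamma r^2/200$.

Stage $j$ has a scale $N_j$, where $N_{j+1}=N_j^{1.01}$ and $N_1$ is large. Its parameters are

$$\begin{gathered}d_j=N_j^{-0.0005},\qquad T_j=d_jN_j^2,\qquad b_j=N_j^{-0.1},\qquad\beta_j=N_j^{-0.2},\\ \mu_j=N_j^{-0.36},\qquad\kappa_j=N_j^{-1.2},\qquad\tau_j=\lceil N_j^{0.62}\rceil.\end{gathered}$$

We drop the subscript $j$ when the stage is fixed.

The force on the clock, and its remaining impulse, are

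$$q_k=q\,A_{\max\{k,k_0\}+1}^{-1.05},\qquad\pi_k=\sum_{l\ge k}\gamma_la_lq_l.$$

The factor $q>0$ is fixed by the condition $\pi_0=r_0+\sum_j\beta_j$, and we take $N_1$ large enough that $\pi_0\le2r_0$. Since $\sum_{l\ge k}a_lA_{l+1}^{-1.05}\sim20A_k^{-0.05}$, we can choose $k_0$, depending only on the weights and on $\epsilon$, so that for all $k\ge k_0$,

$$\begin{gathered}\frac{400k}{\epsilon}\,q_k\le\pi_{k+1}\le\pi_k\le21\gamma_kA_kq_k,\qquad\sum_{l=1}^ka_{l-1}(A_k-A_l)\ge0.42A_k^2,\\ 0.015\,\theta_{k+1}-0.004\,\theta_k\ge\frac1{100k}.\end{gathered}\tag{10}$$

The scale $N_1$ is chosen last. Below, $c$ and $C$ are positive constants that do not depend on $j$ or $N_1$, and $o(\cdot)$ refers to $N_j\to\infty$. Since $N_j\ge N_1$, each strict comparison of powers of $N_j$ holds in all stages once $N_1$ is large. With this convention, $\pi_k$ and $q_k$ are of exact order $(k+1)^{-0.1}$ and $(k+1)^{-2.1}$.

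We run (7) with

$$g_k=q_ke_0+G_k,\qquad G_k=\nabla U(\eta_k),$$

where the potential $U$ changes from time to time. In stage $j$ it is convex and nonnegative, with $U(0)=0$ and $\kappa_j$-Lipschitz gradient. Define

$$E_k=K(p_k)+\gamma_kA_kU(\xi_k),\qquad\delta_k=\langle G_k,\eta_k\rangle-U(\eta_k)\ge0.$$

We change $U$ only at indices $k$ where the old and the new potential both vanish at $\xi_k$. So $E_k$ is unambiguous. As long as $|p_k|\le3r$, the points $\xi_k,\eta_k,\xi_{k+1},\eta_{k+1}$ are bounded and lie within $C/(k+1)$ of each other.

**Lemma 2** *If step $k$ belongs to stage $j$ and $E_l\le0.6r^2$ for all $l\le k$, then $|G_k|\le C\sqrt{\kappa_j}/(k+1)$, and*

$$K(p_{k+1})+\gamma_kA_{k+1}U(\xi_{k+1})=E_k-\gamma_ka_k\delta_k+\varepsilon_k,\qquad|\varepsilon_k|\le C\kappa_j+4\gamma_ka_kq_k.\tag{11}$$

**Proof.** By (9), $|p_k|\le1.1r$. For $k\ge1$,

$$|\nabla U(\xi_k)|^2\le2\kappa U(\xi_k)\le C\kappa/k^2,\qquad|G_k-\nabla U(\xi_k)|\le C\kappa/k.$$

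For $k=0$, the first potential, defined below, has $|G_0|\le1/T_1$. This proves the bound on $G_k$. It follows that $|p_{k+1}-p_k|\le2r_0+C\sqrt\kappa\le r$, so $p_{k+1}$ lies in the ball where (9) holds.

Expand $K$ at $p_{k+1}$ and $U$ at $\eta_k$, and use (8). This gives

$$\big|K(p_{k+1})-K(p_k)+\gamma_k\langle g_k,w_{k+1}-w_k\rangle\big|\le|p_{k+1}-p_k|^2,$$

$$\big|A_{k+1}U(\xi_{k+1})-A_kU(\xi_k)-\langle G_k,w_{k+1}-w_k\rangle+a_k\delta_k\big|\le C\kappa.$$

Multiply the second estimate by $\gamma_k$ and combine it with the first. The terms linear in $G_k$ cancel. The remaining terms involving $G_k$ are $O(\kappa)$, and those involving $q_k$ total at most $4\gamma_ka_kq_k$. ■

Stage $j$ will use only indices $k\le2N_{j+1}$. Hence

$$\sum_k|\varepsilon_k|\le8r_0+C\sum_jN_j^{-0.19}\le0.05\gamma r^2.$$

Also $0.49r^2\le E_0\le0.51r^2$, and $E_{k+1}$ lies between the left side of (11) and $\gamma_{k+1}/\gamma_k$ times that side. By induction on $k$,

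$$E_k\le0.6r^2,\qquad|p_k|\le1.1r.\tag{12}$$

We will check that each phase of stage $j$ contributes at most $CN_j^{-0.07}$ to $\sum_ka_k\delta_k$. Once this has been checked for all phases up to the current one, we also have

$$E_k\ge\gamma E_0-0.05\gamma r^2-C\sum_jN_j^{-0.07}\ge0.4\gamma r^2.\tag{13}$$

### 4.2 The stages

Stage $j$ consists of a *bouncing phase* $s_j\le k<t_j$ and a *transfer phase* $t_j\le k<s_{j+1}$, with $s_1=0$. Its active coordinate $i\in\{1,\dots,n\}$ is congruent to $j$ modulo $n$. We write $i'$ for the active coordinate of stage $j+1$. The stage starts from a state with

$$p^i_{s_j}\ge c,\qquad p^l_{s_j}=0\ \ (l\ne0,i),\qquad p^0_{s_j}=\pi_{s_j}-\sum_{l\ge j}\beta_l.\tag{14}$$

For $j\ge2$ we will also have $N_j\le s_j\le2N_j$ and $|\xi^i_{s_j}|\le\mu_{j-1}$. The initial point satisfies (14).

A coordinate $l$ is *at rest* while $p^l_k=0$. By (8), $w^l_k$ is then constant and $\eta_k^l=w_k^l/A_{k+1}$. Stage $j$ will leave coordinate $i$ at rest, and that coordinate is not touched again until the transfer phase of stage $j+n-1$.

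Since $1.01^{598}>380$, any earlier stage in which $i$ or $i'$ was active ended by the index $2N_j^{1/380}$. A coordinate that has never moved is zero. Therefore

$$|\xi^l_k|+|\eta^l_k|\le\frac{CN_j^{0.01}}{k^2}\qquad\text{for }l=i,\ N_j^{0.4}\le k\le t_{j-1},\quad\text{and for }l=i',\ N_j^{0.4}\le k\le t_j.\tag{15}$$

For $j=1$ the first case is void.

**The bouncing phase.** Here $U(\eta)=\varphi_j(\eta^i)$, where $\varphi_j(0)=0$ and

$$\varphi_j'(u)=\min\{\kappa(u-b)_+,\,1/T\}-\kappa(-u-b)_+.$$

Thus $\varphi_j$ vanishes on $[-b,b]$, is quadratic to the left of $-b$, and has slope $1/T$ to the right of $2b$. We run this rule provisionally up to the index $2N_{j+1}$, and then choose $t_j$.

We first claim that

$$\eta^i_k\ge-b-\mu,\qquad|w^i_k|\le CT.\tag{16}$$

If $k\ge N^{0.995}$, then (12) gives $\xi^i_k\ge-b-C/(k\sqrt\kappa)=-b-o(\mu)$, and the same bound follows for $\eta_k^i$. Smaller values of $k$ occur only in stage 1. There $A_k/T=o(1)$, so $p^1$ has stayed positive and $\xi^1_k,\eta^1_k>0$. The bound on $w_k^i$ follows from these lower bounds, from $\varphi_j(u)\ge(u-2b)/T$ and (12), and from $bA_k\le CN^{1.92}=o(T)$.

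The form of $\varphi_j$ and (16) give $\delta_k\le2b|G^i_k|$. The positive part of $G^i_k$ is at most $1/T$, and $p^i_k$ is bounded. So the total impulse of either sign is at most $C+CN_{j+1}^2/T$. Consequently

$$\sum_ka_k\delta_k\le Cb\,N^{0.0205}\le CN^{-0.07},$$

and (13) holds in this phase.

Now let $k\ge\max\{s_j,N\}$. Since $|p^0_k|\le2r_0$, (13) shows that

$$|p^i_k|\ge c\qquad\text{or}\qquad A_k\varphi_j(\xi^i_k)\ge c.\tag{17}$$

In the second case $|G^i_k|\ge1/T$. Indeed, if $\xi^i_k<0$, then $|G^i_k|\ge c\sqrt\kappa/k\ge cN^{-1.61}$. If $\xi^i_k>0$, then $\varphi_j(u)\le u/T$ gives $w^i_k\ge cT$, so $\eta^i_k\ge cN^{-0.021}>2b$.

Call $\sum a_k$ the *duration* of a set of steps. Consider an interval of such indices on which $p^i_k>0$ throughout, or $p^i_k\le0$ throughout. We claim that its duration is at most $CT$.

On this interval $w^i_k$ is monotone. By (8) and (16), the steps with $|p^i_k|\ge c$ have duration at most $CT$. Next, split the interval at the sign change of $w^i_k$, if there is one. Since $|\eta_k-\xi_k|<b$, the force $G_k^i$ has one sign on each part. As $p_k^i$ is bounded, $\sum a_k|G^i_k|\le C$ over the interval. So the steps in the second case of (17) also have duration at most $CT$. This proves the claim.

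Call $k'$ an *apex* if $p^i_{k'}>0\ge p^i_{k'+1}$. By the claim, every interval of duration $CT$ contains an apex. At an apex, $p^i_{k'}\le a_{k'}/T=o(1)$ and $\eta^i_{k'}>b$. So (17) gives

$$A_{k'}\varphi_j(\xi^i_{k'})\ge c,\qquad w^i_{k'}\ge cT.\tag{18}$$

The *descent* from $k'$ ends at the first $t>k'$ with $\eta^i_t\le-b+\mu$. The floor exerts no force before then, so $p^i_k\le0$ for $k'<k\le t$. By the claim, the descent has duration at most $CT$. Since $w^i_t<0$, (8) and (18) give

$$\sum_{k'\le k<t}a_k|p^i_{k+1}|\ge cT,\qquad t-k'\ge cT/t.\tag{19}$$

Let $t_j'$ be the first apex with $t_j'\ge N_{j+1}$, and let $t_j$ be the end of its descent. Since $T=o(N_{j+1}^2)$, we have $t_j=(1+o(1))N_{j+1}$.

Different descents are disjoint, and every interval of duration $CT$ contains a complete one. Summing (19) and applying the Cauchy–Schwarz inequality, we obtain

$$\mathrm{av}_{t_j}[(p^i)^2]\ge c.\tag{20}$$

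At $t=t_j$, both $\eta^i_t$ and $\xi^i_t$ equal $-b+\mu+O(1/N)$. So $\varphi_j(\xi^i_t)=0$, and (17) gives

$$\alpha:=-p^i_t\in[c,\,1.1r].$$

**The transfer phase.** Let $t=t_j$ and $s_{j+1}=t+3\tau$. Then $N_{j+1}\le s_{j+1}\le2N_{j+1}$. For a parameter $\rho\in[0,2\alpha]$, define

$$\nu=\alpha e_i+\rho e_{i'}+\beta e_0,\qquad m_j(\eta)=-\langle\nu,\eta-\eta_t\rangle-N^{-0.9},\qquad\psi_j=\frac\kappa2\,(m_j)_+^2.$$

In this phase $U=\psi_j$. We have $|\nu|\le1$ and $m_j(\xi_t)<0$. By (15),

$$m_j(\eta)=-\langle\nu,\eta\rangle-b',\qquad b'=(\alpha+o(1))\,b>0.\tag{21}$$

In particular, $\psi_j(0)=0$.

During the phase, $\xi_k$ and $\eta_k$ move by at most $C\tau/N=o(\mu)$. Hence

$$\xi^i_k,\ \eta^i_k\in[-b,0],\qquad|\xi^{i'}_k|,\ |\eta^{i'}_k|\le\mu\qquad(t\le k\le s_{j+1}).\tag{22}$$

The momentum is

$$p_k=p_t+I_k\nu-(\pi_t-\pi_k)e_0,\qquad I_k=\sum_{t\le l<k}\gamma_la_l\,\kappa\,m_j(\eta_l)_+.$$

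The sequence $I_k$ is nondecreasing. Since $p^i_k=(I_k-1)\alpha$, (12) gives $I_k\le C$.

By (22), $\delta_k\le\kappa\,m_j(\eta_k)_+\,|\langle\nu,\eta_k\rangle|\le Cb\,\kappa\,m_j(\eta_k)_+$. So $\sum a_k\delta_k\le Cb$ over the phase, and (13) continues to hold. Since $\gamma_k\to\gamma>0$ and $\pi_t=o(1)$, (11) also shows that $E_k=E_t+o(1)$ throughout the phase. These estimates, and those that follow, are uniform in $\rho$.

**Lemma 3** *The parameter $\rho$ can be chosen so that $I_{s_{j+1}}=1$, $\rho\ge0.99\alpha$ and $m_j(\xi_{s_{j+1}})<0$.*

**Proof.** Let $\chi(I)=K\big((I-1)\alpha e_i+I\rho e_{i'}\big)$, on the interval where the argument has norm at most $2r$. This interval contains $0$ and every $I_k$. On it, $c\le\chi''\le C$, and $\chi'(0)\le-c$. The quantities $p_k^0$, $\beta$ and $\langle\nu,\xi_k\rangle$ are all $o(1)$. Hence

$$K(p_k)=\chi(I_k)+o(1),\qquad m_j(\xi_{k+1})-m_j(\xi_k)=-\theta_k\big(\chi'(I_{k+1})+o(1)\big).\tag{23}$$

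Since $\tau\sqrt\kappa\ge N^{0.02}$, (12) gives $m_j(\xi_k)\le C/(t\sqrt\kappa)=o(\tau/t)$. Also $m_j(\xi_t)=o(\tau/t)$. Over any $\tau$ steps of the phase, $\sum\theta_k$ is of order $\tau/t$.

Sum (23) over the first $\tau$ steps. Since $\chi'(I_k)$ is nondecreasing, we get $\chi'(I_{t+\tau})\ge-o(1)$. Hence $I_{t+\tau}\ge c$.

Because $I_k\le C$, one of the next $\tau$ steps has $a_k\kappa\,m_j(\eta_k)_+\le C/\tau$. At this step

$$A_k\psi_j(\xi_k)\le\frac C{\tau^2\kappa}+C\kappa=o(1),$$

so $\chi(I_k)=\chi(0)+o(1)$. Strong convexity gives $\chi(0)\ge\chi(I_k)-I_k\chi'(I_k)+cI_k^2$. Therefore $\chi'(I_k)\ge c$, and this inequality persists to the end of the phase.

By (23), the last $\tau$ steps decrease $m_j(\xi_k)$ by at least $c\tau/t$. Thus $m_j(\xi_{s_{j+1}})<0$. The final value $I=I_{s_{j+1}}$ therefore satisfies $\chi'(I)>0$ and $\chi(I)=\chi(0)+o(1)$. By (9),

$$\big|(I-1)^2\alpha^2+I^2\rho^2-\alpha^2\big|\le0.01\alpha^2.\tag{24}$$

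If $\rho=0$, then $\chi'(I)>0$ means $I>1$. If $\rho=2\alpha$, then (24) gives $I<1$. The number $I$ is computed in a fixed number of steps, so it depends continuously on $\rho$. Hence $I=1$ for some $\rho$, and then (24) gives $\rho\ge0.99\alpha$. ■

Fix this $\rho$. At the index $s_{j+1}$, coordinate $i$ is at rest, $p^{i'}=\rho$, and the clock has received the impulse $\beta_j$. So (14) holds for stage $j+1$. Its constant does not deteriorate from stage to stage, because it comes from (13). Both $\psi_j(\xi_{s_{j+1}})$ and $\varphi_{j+1}(\xi^{i'}_{s_{j+1}})$ vanish, the latter because $\mu_j<b_{j+1}$. This completes the construction of the sequences.

By (16) and (22), $|w^l_k|\le CT_j$ throughout stage $j$ for every $l\ne0$, including the coordinates at rest. Hence

$$|\xi^l_k|+|\eta^l_k|\le Cd_j\qquad(l\ne0,\ k\text{ in stage }j\ge2).\tag{25}$$

### 4.3 The clock

**Lemma 4** *The sequence $\eta^0_k$ decreases strictly to $0$. For $k\ge k_0$,*

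$$\eta^0_k-\eta^0_{k+1}\ge\frac{\pi_{k+1}}{100k}\ge\max\Big\{ck^{-1.1},\ \frac{4q_k}\epsilon\Big\}.$$

**Proof.** Let $v_k=\partial_0K(p_k)$. In stage $j$ we have $|p^0_k-\pi_k|\le2\beta_j$ and $\pi_k\ge cN_j^{-0.101}$. By (9), $v_k/\pi_k\in[0.998,1.002]$. In particular, $v_k>0$ and $v_k\to0$. So $\xi^0_k$ and $\eta^0_k$ are positive and tend to $0$. From (7),

$$\eta^0_k-\eta^0_{k+1}=\theta_k(v_k-v_{k+1})+\theta_{k+1}(\xi^0_{k+1}-v_{k+1}).\tag{26}$$

In each of the first $k_0$ steps, $p^0$ decreases by at least $c$, while the other coordinates of $p$ change by $O(1/T_1)$. So $v_0>\dots>v_{k_0}$, and (26) is positive for $k<k_0$.

Let $k\ge k_0$. For $l\le k$, monotonicity of $\gamma_lq_l$ gives $\pi_l-\pi_k\ge\gamma_kq_k(A_k-A_l)$. By (10),

$$A_k^{-1}\sum_{l=1}^ka_{l-1}\pi_l\ge1.02\,\pi_k.$$

Therefore $\xi^0_k-v_k\ge(0.998\cdot1.02-1.002)\pi_k\ge0.015\,\pi_k$. Also $v_k-v_{k+1}\ge-0.004\,\pi_{k+1}$. Substituting in (26) and using (10) gives the stated bounds. ■

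Let $\Phi'$ interpolate the points $(\eta^0_k,q_k)$ linearly. Extend it by $0$ on $(-\infty,0]$ and by $q_0$ on $[\eta_0^0,\infty)$, and put $\Phi(0)=0$. The sequence $q_k$ is nonincreasing, and it is constant for $k\le k_0$. So Lemma 4 shows that $\Phi$ is convex and nonnegative, and that $\Phi'$ is $(\epsilon/4)$-Lipschitz.

### 4.4 Joining the stages

Let $R_j(\eta)=\varphi_j(\eta^i)+\psi_j(\eta)$. This function is convex and nonnegative, and $R_j(0)=0$. Its gradient is Lipschitz with constant $2\kappa_j\le\epsilon/4$.

**Lemma 5** *We have $G_k=\nabla R_j(\eta_k)$ for every $k$ in stage $j$. Moreover, $R_j(\eta_k)=0$ for every $k\ge N_j^{0.4}$ outside stage $j$.*

**Proof.** *Within stage $j$.* In the transfer phase, $\varphi_j(\eta^i_k)=0$ by (22). In the bouncing phase we must show that $m_j(\eta_k)\le0$. Coordinate $i'$ is $O(N^{-1.99})$ there by (15), and it is zero if $j=1$. So, with $t=t_j$,

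$$m_j(\eta_k)\le-\alpha(\eta^i_k-\eta^i_t)-\beta(\eta^0_k-\eta^0_t).$$

For $t_j'<k<t$, both terms are negative. For $k\le t'_j$, the first term is at most $2\mu$ by (16). On the other hand, Lemma 4 and (19) give

$$\beta(\eta^0_k-\eta^0_t)\ge c\,\beta\,T\,t^{-2.1}\ge cN^{-0.3215}>2\mu.$$

*Before stage $j$.* Let $N^{0.4}\le k<s_j$. By (15), and by (22) for stage $j-1$, both $\eta^i_k$ and $\eta^{i'}_k$ are $o(b)$. So $\varphi_j(\eta^i_k)=0$. Since $\eta^0_k>0$, (21) gives $m_j(\eta_k)<0$.

*From stage $j+n-1$ on.* By (25), the same two coordinates are $O(d_{j+n-1})=O(N^{-0.19})=o(b)$. The preceding argument applies again.

*Stages $j+1,\dots,j+n-2$.* Put $s=s_{j+1}$. Coordinate $i$ is at rest, so $\eta^i_k\in[-b,0]$ and $\varphi_j(\eta^i_k)=0$. By (21),

$$A_{k+1}m_j(\eta_k)=A_sm_j(\xi_s)-\langle\nu,\,A_{k+1}\eta_k-w_s\rangle-b'(A_{k+1}-A_s).$$

The first term is negative by Lemma 3. By (8), coordinate $i$ contributes nothing to the inner product, and coordinate $0$ contributes a positive amount. Hence

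$$A_{k+1}m_j(\eta_k)\le\rho\big(w^{i'}_s-A_{k+1}\eta^{i'}_k\big)-b'(A_{k+1}-A_s).\tag{27}$$

Suppose first that $A_{k+1}-A_s\le\rho T_{j+1}$. Gravity in stage $j+1$ is at most $1/T_{j+1}$, so $p^{i'}$ has stayed positive since the index $s$. Both terms of (27) are then nonpositive.

Otherwise, $A_{k+1}-A_s\ge c\,d_{j+1}A_{k+1}$, because $A_s\le CN_{j+1}^2$. We have $w^{i'}_s\le\mu_jA_s$ by (22). We also have $\eta^{i'}_k\ge-2b_{j+1}$, during stage $j+1$ and in the period of rest that follows it. So (27) gives

$$m_j(\eta_k)\le\mu_j+2b_{j+1}-c\,b_jd_{j+1}=N^{-0.36}+2N^{-0.101}-cN^{-0.100505}<0.\qquad■$$

**Proof of Proposition 2.** For $k$ in stage $j$, put $F_k=\Phi(\eta^0_k)+R_j(\eta_k)$. We verify the hypothesis of Property 2. Let $k$ be in stage $j$ and $l$ in stage $j'$. Then

$$F_l-F_k-\langle g_k,\eta_l-\eta_k\rangle=X+Y,$$

where

$$X=\Phi(\eta^0_l)-\Phi(\eta^0_k)-q_k(\eta^0_l-\eta^0_k),\qquad Y=R_{j'}(\eta_l)-R_j(\eta_k)-\langle G_k,\eta_l-\eta_k\rangle.$$

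Every convex function $R$ on a Euclidean space with $(\epsilon/4)$-Lipschitz gradient satisfies

$$R(u)-R(v)-\langle\nabla R(v),u-v\rangle\ge\frac2\epsilon|\nabla R(u)-\nabla R(v)|^2.\tag{28}$$

In particular, $X\ge2(q_k-q_l)^2/\epsilon$. We claim that

$$Y\ge\frac1\epsilon|G_k-G_l|^2-\frac X2.\tag{29}$$

If $j=j'$, this follows from (28) and Lemma 5.

Let $j\ne j'$. Applying (28) to $R_{j'}$ with $v=0$ gives $R_{j'}(\eta_l)\ge2|G_l|^2/\epsilon$. Now let $u$ be any zero of $R_j$. Applying (28) to $R_j$ with $v=\eta_k$, we obtain

$$Y\ge\frac2\epsilon\big(|G_k|^2+|G_l|^2\big)-\langle G_k,\eta_l-u\rangle.$$

If $R_j(\eta_l)=0$, we take $u=\eta_l$, and (29) follows.

Otherwise Lemma 5 gives $l<N_j^{0.4}$. Then $j\ge2$ and $k\ge N_j$. We take $u=0$. By Lemma 2, the inner product is at most $CN_j^{-1.6}$. With $l'=\lceil N_j^{0.4}\rceil$, Lemma 4 gives

$$X=\int_{\eta^0_k}^{\eta^0_l}\big(\Phi'(v)-q_k\big)\,dv\ge(\eta^0_{l'}-\eta^0_{l'+1})(q_{l'+1}-q_k)\ge c\,(l')^{-3.2}\ge cN_j^{-1.28}.$$

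So (29) holds in this case too. It follows that

$$X+Y\ge\frac{(q_k-q_l)^2+|G_k-G_l|^2}\epsilon\ge\frac{|g_k-g_l|^2}{2\epsilon}.$$

Property 2 now supplies a convex $F$ with $\epsilon$-Lipschitz gradient and $\nabla F(\eta_k)=g_k$. The constructed sequences are therefore the ones that (7) generates for $F$.

By (25) and Lemma 4, $\eta_k\to0$ and $\xi_k\to0$. Since $F_k\to0$ and $g_k\to0$, we have $F(0)=0$ and $\nabla F(0)=0$. Together with (12), this proves (a).

At the apex $k=t'_j$, convexity of $F$, the inequality $\Phi\ge0$, and (18) give

$$F(\xi_k)\ge F_k-\frac{C|g_k|}k\ge\varphi_j(\xi^i_k)-\frac C{kT_j}-\frac{Cq_k}k\ge\frac c{k^2}.$$

This proves (b).

For (c), use the indices $t_j$ with $j\equiv i\pmod n$. The lower bound is (20). Every coordinate other than $0$ and $i$ is at rest for $s_j\le k\le t_j$, and $A_{s_j}/A_{t_j}\to0$. Finally, $p^0_k\to0$. ■

## 5 Consequences for the accelerated methods

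The proofs in this section share one reduction. Let $M:\mathcal E\to\mathbb R^{n+1}$ be linear, and let $f(x)=L\,F(Mx)$. Suppose there is a map $p\mapsto z(p)$ with $Mz(p)=\nabla K(p)$ such that the proximal step of the algorithm takes $z(p_k)$ to

$$z\big(p_k-\gamma_ka_k\nabla F(My_k)\big).$$

For Algorithm A, recall that $\gamma_ka_k=1/\theta_k$. If $x_0=z_0=z(p_0)$, then $\xi_k=Mx_k$ and $\eta_k=My_k$ obey (7), and

$$x_t=\mathrm{av}_t[z(p)].\tag{30}$$

Although $Mx_t\to0$, the nonlinearity of $z(\cdot)$ lets the other components of $x_t$ record which coordinate is oscillating.

Throughout, $L>0$ is given. The objective may depend on the weights.

**Corollary 1** *Consider Algorithm A with $\sum_k\sigma_k<\infty$, or Algorithm B with standard weights, in the entropy setting. There are a finite dimension and a convex $f$ with $L$-Lipschitz gradient such that, from the uniform starting point, $\{x_k\}$ does not converge. All the iterates lie in a compact subset of the relative interior of the simplex.*

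**Proof.** Index the coordinates of $\mathbb R^{2(n+1)}$ by pairs $(i,\pm)$, and let $(Mx)^i=x^{i,+}-x^{i,-}$. Since $|Mx|\le\|x\|_1$, the choice $\epsilon=1$ makes $\nabla f$ $L$-Lipschitz for the 1-norm. Put

$$z(p)^{i,\pm}=\frac{e^{\pm p^i}}{2\sum_l\cosh p^l},\qquad K(p)=\ln\frac{\sum_l\cosh p^l}{n+1}.$$

Then (6) holds and $Mz(p)=\nabla K(p)$. In either algorithm, the proximal step multiplies $z_k$ entrywise by $\exp(-\gamma_ka_k\nabla f(y_k)/L)$ and then normalizes. So the reduction applies.

Consider the linear form $\Lambda(x)=x^{1,+}+x^{1,-}-x^{2,+}-x^{2,-}$. For bounded $p$,

$$c(p^1)^2-C(p^2)^2\le\Lambda(z(p))\le C(p^1)^2-c(p^2)^2.$$

By (30) and Proposition 2(c),

$$\liminf_t\Lambda(x_t)<0<\limsup_t\Lambda(x_t).$$

Boundedness of $p_k$ keeps the iterates away from the boundary.

It remains to make the starting point uniform. Choose $r$ and $r_0$ so that $e^r$ and $e^{r_0}$ are rational. Then $z(p_0)$ has rational entries. Replace each coordinate by a number of copies proportional to its entry in $z(p_0)$, and compose $f$ with the map that adds up the copies. This map does not increase the 1-norm. It sends the iterates generated from the uniform point to the iterates above. ■

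Corollary 1 covers the kernel, the starting point and the weights used for these two methods in the experiments of [17, Section 6]. Unlike the example in [7], it involves a standard kernel and no boundary effect.

**Corollary 2** *Let $J$ be a nondegenerate compact interval. Let $\omega$ be $C^3$ near $J$, with $\omega''\ge1$ on $J$. Let $P$ be the indicator of the cube $J^m$ in Euclidean space, where $m\ge1202$, and let $h(x)=\sum_l\omega(x_l)$. Assume $\sum_k\sigma_k<\infty$. Then the iterates $x_k$ of Algorithm A converge for every $f$ as in (1) and every starting point if and only if $\omega$ is quadratic on $J$.*

**Proof.** The "if" part follows from Proposition 1(b) and Lemma 1.

For the converse we may take $m=2(n+1)$, since additional coordinates can be left unused. Choose an interior point $\bar u$ of $J$ with $\omega'''(\bar u)\ne0$. For $s$ near $0$, let $\zeta(s)=(\omega')^{-1}(\omega'(\bar u)+s)$. Then $\zeta'(0)>0$ and $\zeta''(0)\ne0$.

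Use the map $M$ of Corollary 1, take $\epsilon=1/2$, and put

$$z(p)^{i,\pm}=\zeta(\pm p^i),\qquad K(p)=\sum_i\int_0^{p^i}\big(\zeta(s)-\zeta(-s)\big)\,ds.$$

Then (6) holds. For small $r$, the points $z(p_k)$ are interior to the cube and satisfy the optimality condition of the proximal step. So the reduction applies. For small $p$, the quantity

$$z(p)^{1,+}+z(p)^{1,-}-2\bar u$$

has the sign of $\zeta''(0)$, and its modulus lies between $c(p^1)^2$ and $C(p^1)^2$. By (30) and Proposition 2(c), $x_t^{1,+}+x_t^{1,-}$ has no limit. ■

Tseng [17, Section 7] remarks that $D(\cdot,z_k)$ and $h$ do not appear to be interchangeable in his proofs. The next result shows that the two resulting methods differ even in whether they converge.

**Corollary 3** *Consider Algorithm B with standard weights. There are a compact convex set $S\subset\mathbb R^{602}$, a kernel $h(x)=\frac12|x-\hat x|^2$ with $\hat x\notin S$, and a convex $f$ with $L$-Lipschitz gradient such that, with $P$ the indicator of $S$, the sequence $\{x_k\}$ does not converge. On the same problem, the iterates of Algorithm A with the weights (3) converge.*

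**Proof.** Write $x=(x^0,\dots,x^n,x^{n+1})$, and let $M$ delete the last coordinate. Define $S$ by

$$(x^1)^2+(x^{n+1})^2\le1,\qquad|x^l|\le1\quad(l\ne1,n+1).$$

Take $\hat x=(p_0,2)$ and $\epsilon=1$. In Algorithm B, $z_k$ is the Euclidean projection of $(p_k,2)$ onto $S$. For small $r$, the reduction therefore holds with

$$K(p)=\sqrt{4+(p^1)^2}-2+\frac12\sum_{l\ne1}(p^l)^2,\qquad z(p)^{n+1}=\frac2{\sqrt{4+(p^1)^2}}.$$

The quantity $1-z(p)^{n+1}$ lies between $c(p^1)^2$ and $C(p^1)^2$. By (30) and Proposition 2(c), $x_t^{n+1}$ has no limit. The last assertion is Proposition 1(b). ■

**Corollary 4** *Assume (2) and $\sum_k\sigma_k<\infty$. There are a convex $f:\mathbb R^{601}\to\mathbb R$, with $L$-Lipschitz gradient and attained minimum, and a point $x_0=y_0$ such that Nesterov's method*

$$x_{k+1}=y_k-\frac1L\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\theta_{k+1}(\theta_k^{-1}-1)(x_{k+1}-x_k)$$

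*satisfies $\limsup_kk^2(f(x_k)-f_*)>0$. The auxiliary sequence $z_k=x_{k-1}+(x_k-x_{k-1})/\theta_{k-1}$ does not converge.*

**Proof.** This method is Algorithm A with $P=0$ and $h=\frac12|\cdot|^2$, after elimination of $z_k$. Apply Proposition 2(b) and (c) with $K=h$, $M=I$, $z(p)=p$ and $\epsilon=1$. ■

Thus the $o(1/k^2)$ rate of [3] does not extend to the standard weights, even in finite dimension. This does not follow from the usual complexity lower bounds, which use a different function for each $k$, in a dimension that grows with $k$.

**Corollary 5** *Assume (2) and $\theta_k=O(1/k)$, and suppose that $k\sigma_k$ is eventually monotone. For Algorithm A, the following are equivalent.*

(a) *$\sum_k\sigma_k=\infty$.*

(b) *In the entropy setting, $\{x_k\}$ converges in every dimension, for every $f$ and every starting point.*

(c) *In the unconstrained Euclidean setting, $f(x_k)-f_*=o(1/k^2)$ in every dimension, for every $f$ with attained minimum and every starting point.*

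**Proof.** Suppose (a) holds. If $k\sigma_k$ is eventually nonincreasing, apply Proposition 1(a) with $\lambda_k=k\sigma_k$ for large $k$. If it is eventually nondecreasing, apply it with a positive constant $\lambda_k$. This gives (b) and (c). If (a) fails, then Corollaries 1 and 4 contradict (b) and (c). ■

## 6 Discussions and extensions

The counterexamples leave the $O(1/k^2)$ bound on objective values intact, and every cluster point in them is optimal. What fails is the selection of a single solution. For Algorithm A, Note 1 gives a remedy that does not change the leading constant of that bound.

Several restrictions remain. Our objectives have Lipschitz gradients, and we claim no higher smoothness. They are built from infinitely many scales, so the semialgebraic case is not decided here. We did not try to minimize the dimension. We also treated only the updates with one projection per iteration, and not the variants of [15, 17] that compute $x_{k+1}$ by a second gradient step.

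The symmetry in (6) is what allows a coordinate to stay exactly at rest while another one oscillates. Does convergence hold for a generic kernel with no such symmetry? What is the least dimension in which Corollary 4 is true? Does a nonsummable slack also make Algorithm B converge on every compact convex set?
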